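\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ep}{\hfill$\Box$\medskip}

\begin{document}
\title{\textbf{Variation Contracts for Dynamic Risk Management\\ with L\'evy Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
A principal hires an agent who controls the drift, the volatility and the L\'evy measure of a continuously observed process. Both have CARA utility. We assume a compact action set, continuous data and a uniform exponential moment. The L\'evy measures are otherwise arbitrary, and may be mutually singular. We study contracts that add up a smooth function of the increments of the observed process. Without jumps, these are the contracts of Cvitani\'c, Possama\"i and Touzi, linear in the observed process and its quadratic variation. We compute their value by an explicit max--min formula, in which only deviations with a bounded likelihood ratio of jump intensities appear. This value is approached however the agent breaks ties. If the agent can mix his actions, or under a weaker convexity condition, no Borel contract does better in the weak formulation. In a two-asset example with a mixing agent, the first best is approached for all quadratic costs and mean returns if and only if the smaller jump activity index is at least half of the larger one.

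\section{Introduction}

A manager who allocates capital among several risks changes the whole law of the output. Cvitani\'c, Possama\"i and Touzi (2017), henceforth CPT, studied the resulting agency problem for Brownian risks and CARA preferences. Within a restricted family of contracts, they showed that the best one is linear in the output, the contractible factors, and their quadratic variations and covariations. They left open how much the restriction costs.

For diffusions this question is now well understood. A further difficulty appears when returns jump. A change of position rescales the jumps, so two portfolios with the same Gaussian variance can have mutually singular laws. Their L\'evy measures may have different atoms, or different behavior near zero. The family of laws then carries infinitely many kinds of statistical evidence, and it is not clear which of them a contract should use.

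This paper extends the theorem of CPT to such models. For a smooth function $w$ with $w(0)=0$, the $w$-variation of the observed process $Y$ is the limit of $\sum_i w(Y_{t_i}-Y_{t_{i-1}})$ as the mesh tends to zero. If $Y$ is continuous, it is linear in $Y_T$ and $\langle Y\rangle_T$. We work in the weak formulation, with CARA utilities, a compact action set, continuous data and a uniform exponential moment (Assumption \ref{ass:main}). We prove two theorems.

\begin{enumerate}
\item The value of contracts built from $w$-variations is given by an explicit formula in which no contract appears. It can be approached by contracts for which \emph{every} best response is nearly optimal for the principal (Theorem \ref{th:var}).
\item If the agent can mix his actions, this is also the value over \emph{all} Borel contracts. The same holds without mixing under Assumption \ref{ass:mix}, which covers the quadratic-cost example of CPT with a bound on leverage (Theorem \ref{th:all}).
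\end{enumerate}

Neither theorem needs a dominating measure, a restriction on the activity of jumps, or a martingale representation property. The formula shows which incentive constraints matter. A deviation is costly to deter only if it leaves the Gaussian covariance unchanged and multiplies the L\'evy measure by a bounded function $\varphi$ with $\varphi-1$ square integrable. The remaining deviations are handled all at once, at vanishing cost, by a smooth payment function.

One consequence is that the efficiency loss found by CPT is fragile. Jumps of arbitrarily small intensity can remove it. In our example, this happens for all costs and returns exactly when the two activity indices are within a factor of two.

\vspace{0.5em}
\noindent{\bf Literature review.}
The continuous-time theory starts with Holmstr\"om and Milgrom (1987). Cvitani\'c, Possama\"i and Touzi (2018) reduced general diffusion problems to contracts indexed on the output and its quadratic variation. Chiusolo and Hubert (2024) showed that this reduction needs a duality assumption and can fail without it. Chiusolo, Hubert, Possama\"i and Touzi (2026) restored it with contracts that are nonlinear in the spot variance. These are the closest works to ours. They concern continuous outputs, and the diffusion case of Theorem \ref{th:all} should be regarded as essentially theirs.

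With jumps, Capponi and Frei (2015) solve a CARA problem in which the agent controls the rate of accidents, and Hern\'andez Santib\'a\~nez (2022) gives a general theory for equivalent changes of measure. Possama\"i, Rodrigues and Saplaouras (2025) develop second-order BSDEs with jumps for non-dominated families. They discuss the difficulty of making the jump integrand independent of the measure, a property on which the usual reduction of contracting problems relies. We do not use backward equations. Ekren and Nadtochiy (2026) treat discrete time without martingale representation, and find tree approximations of a diffusion whose values converge to the first best. The discontinuity in our example is of a similar nature. The statistical threshold behind it is due to A\"it-Sahalia and Jacod (2012).

Several ideas in the proofs come from static contract theory. Writing the contract in units of utility is due to Grossman and Hart (1983). The role of mixed deviations and of duality appears in Hermalin and Katz (1991) and Rahman (2012). Mirrlees (1999) showed that unbounded likelihood ratios make incentives cheap. To pass from approximate to exact incentives we give the agent a small share of the principal's payoff, as in Madar\'asz and Prat (2017) and D\"utting, Roughgarden and Talgam-Cohen (2021). Here this step requires an estimate that is uniform over payment functions. The local deviations in our upper bound follow the martingale method of Sch\"attler and Sung (1993) and Sannikov (2008).

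\vspace{0.5em}
\noindent
Section 2 presents the example and Section 3 the general model. Section 4 solves the problem over variation contracts, and Section 5 over all contracts. Section 6 concludes. Most proofs are in the Appendix.

\section{Example: Portfolio Management with Jumps and Quadratic Cost}\label{sec:ex}

The risk aversions of the agent and the principal are $R_A>0$ and $R_P>0$. Throughout the paper,
$$
r:=\frac{R_P}{R_A},\qquad a:=\frac{R_P}{R_A+R_P},\qquad \bar R:=\frac{R_AR_P}{R_A+R_P}.
$$
Two assets have cumulative returns $m_it+B^i_t+L^i_t$. The four noises are independent, the $B^i$ are Brownian motions, and the $L^i$ are symmetric pure-jump L\'evy processes with L\'evy densities
$$
f_1(x)=\eps|x|^{-1-\alpha_1}{\bf 1}_{\{|x|\le1\}},\qquad f_2(x)=\eps|x|^{-1-\alpha_2}e^{-x^2},\qquad 0<\alpha_2<\alpha_1<2 .
$$
The agent holds positions $v\in[0,2]^2$ and bears the cost $k(v)=\frac12\sum_i\beta_i(v_i-\bar v_i)^2$, with $\beta_i>0$. The principal observes only the gain $X$ of the portfolio. In this section the agent can mix portfolios, in the sense made precise in Section \ref{sec:model}. For $\eps=0$, the returns and the cost are those of Section 2 of CPT.

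\subsection{First-best contract}

If the principal could dictate $v$, she would pay $aX_T$ plus a constant. The joint certainty equivalent would then grow at the rate
$$
\Phi(v)=m\cdot v-k(v)-\frac{\bar R}{2}|v|^2-\frac1{\bar R}\sum_{i=1}^2\int\big(\cosh(\bar Rv_ix)-1\big)f_i(x)dx .
$$
This function is strictly concave, and we denote its maximizer by $v^{FB}$. An agent who is paid $aX_T$ and chooses freely minimizes instead
$$
\Psi(v):=(1-a)k(v)-a\Phi(v),
$$
which has the form $\Psi_1(v_1)+\Psi_2(v_2)$.

\subsection{Second best contracts}

The \emph{efficiency loss} is the principal's first-best certainty equivalent minus the supremum of her certainty equivalents over all contracts.

\begin{Proposition}\label{prop:ex}
{\rm (i)} If $\eps>0$ and $\alpha_2\ge\alpha_1/2$, the efficiency loss is zero for all $m,\beta,\bar v$.

\noindent{\rm (ii)} If $\eps=0$ or $\alpha_2<\alpha_1/2$, the efficiency loss is positive whenever $v^{FB}\in(0,2)^2$ and
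\begin{equation}\label{eq:gap}
(2-\alpha_1)\frac{\Psi_2'(v_2)}{v_2}>\Psi_1''(v_1)+(1-\alpha_1)\frac{\Psi_1'(v_1)}{v_1}\qquad\text{at }v=v^{FB}.
\end{equation}
\end{Proposition}

Condition \eqref{eq:gap} can be met for any $\eps,\alpha_1,\alpha_2$. Take $\bar v=(1,0)$ and $\beta_1=1$, and choose $m$ so that $v^{FB}=(1,1)$. The left side equals $(2-\alpha_1)(1-a)\beta_2$, while the right side does not depend on $\beta_2$. So any large $\beta_2$ will do. In particular, when $\alpha_2\ge\alpha_1/2$, the loss can be positive at $\eps=0$ and zero at every $\eps>0$.

In case (ii), the agent reduces the costly position $v_2$ and restores the variance by letting $v_1$ fluctuate. In case (i), the small jumps of $X$ expose this maneuver.

\section{The General Model}\label{sec:model}

The principal observes a c\`adl\`ag process $Y$ on $[0,T]$ with values in $\R^n$. Its first coordinate $X$ is the output, and the others are contractible factors. The action set $U$ is a compact metric space. At time $t$, the action $u$ has a cost rate $k_t(u)$ and a L\'evy triplet $(b_t(u),c_t(u),F_t(u,dx))$, relative to the truncation $h(x)=x{\bf 1}_{\{|x|\le1\}}$. For smooth $f$, set
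$$
L_{t,u}f:=b_t(u)\cdot\nabla f(0)+\tfrac12{\rm Tr}\big[c_t(u)D^2f(0)\big]+\int\big(f(x)-f(0)-h(x)\cdot\nabla f(0)\big)F_t(u,dx).
$$
The following assumption is in force throughout.

\begin{Assumption}\label{ass:main}
The triplet is Borel in $(t,u)$, and $|b|+|c|+\int(|x|^2\wedge1)F$ is bounded. The maps $(t,u)\mapsto k_t(u)$ and $(t,u)\mapsto L_{t,u}f$, for $f\in C_c^\infty(\R^n)$, are continuous. Finally,
$$
\lim_{K\to\infty}\ \sup_{t,u}\int_{|x|>K}\big(1+e^{-\bar Rx_1}\big)F_t(u,dx)=0 .
$$
\end{Assumption}

For instance, let the returns of $d$ assets form any L\'evy process $R$, with L\'evy measure $F^R$, and let $U\subset\R^d$ be compact. Give $v\in U$ the triplet of $(v\cdot R,R^1,\dots,R^{n-1})$ and a continuous cost. By dominated convergence, Assumption \ref{ass:main} holds as soon as $\int_{|x|>1}\sup_{v\in U}e^{-\bar Rv\cdot x}F^R(dx)<\infty$.

A \emph{strategy} consists of a filtered probability space satisfying the usual conditions, a predictable $U$-valued process $(u_t)$, and a semimartingale $Y$ with $Y_0=0$ and characteristics
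$$
\Big(\int_0^\cdot b_t(u_t)dt,\ \int_0^\cdot c_t(u_t)dt,\ \nu(dt,dx):=F_t(u_t,dx)dt\Big).
$$
The filtration may be larger than that of $Y$, so the agent may observe hidden risk factors and randomize privately. We write $Y^c$ for the continuous martingale part of $Y$, $\mu$ for its jump measure, and $K_t:=\int_0^tk_s(u_s)ds$. Other notation follows Jacod and Shiryaev (2003), henceforth JS.

A \emph{contract} is a Borel function $\xi$ of the path of $Y$, with values in $[-\infty,\infty)$. A \emph{best response} is a strategy that maximizes $\E[-e^{-R_A(\xi-K_T)}]$. A contract and a best response form a \emph{feasible pair} if this maximum is at least $-e^{-R_Ay}$, where $y\in\R$ is the agent's reservation value. The principal's value is
$$
V:=\sup_{\text{feasible pairs}}\ -\frac1{R_P}\log\E\big[e^{-R_P(X_T-\xi)}\big].
$$

Let $\cP(U)$ be the set of probability measures on $U$, with the weak topology. We identify $u$ with $\delta_u$, and extend $k,b,c,F$ and $L$ to $\pi\in\cP(U)$ by integration. We say that \emph{the agent can mix} if $U$ is replaced by $\cP(U)$. This is the usual relaxed formulation, which models arbitrarily fast switching between actions. Assumption \ref{ass:main} passes from $U$ to $\cP(U)$.

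\section{Second Best with Variation Contracts}

\subsection{Setup}

Let $\psi_0(x):=e^{-\bar Rx_1}$. As in the example, the first-best surplus rate and the agent's loss rate under first-best risk sharing are
$$
\Phi_t(u):=-k_t(u)-\frac{L_{t,u}\psi_0}{\bar R},\qquad
\Psi_t(u):=k_t(u)+\frac{L_{t,u}\psi_0}{R_A}=(1-a)k_t(u)-a\Phi_t(u).
$$
They are continuous by Assumption \ref{ass:main}, and extend to $\cP(U)$ by integration.

\begin{Definition}\label{def:hidden}
A mixture $\pi\in\cP(U)$ is a \emph{hidden deviation} from $u$ at time $t$, written $\pi\in\cN_t(u)$, if there are $\theta\in\R^n$ and a bounded Borel function $\varphi\ge0$, with $\varphi-1\in L^2(F_t(u))$, such that
$$
c_t(\pi)=c_t(u),\qquad F_t(\pi)=\varphi F_t(u),\qquad b_t(\pi)=b_t(u)+c_t(u)\theta+\int h\,(\varphi-1)\,dF_t(u).
$$
\end{Definition}

Let $j(s):=1-as-(1-s)^a$ for $s\le1$, and $j(s):=+\infty$ for $s>1$. This function is convex and nonnegative. For $\pi\in\cN_t(u)$ and $\lambda>0$, set
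\begin{equation}\label{eq:D}
D_t(u,\pi,\lambda):=\lambda\big(\Psi_t(u)-\Psi_t(\pi)\big)-\frac{\lambda^2\,\theta\cdot c_t(u)\theta}{2(R_A+R_P)}-\frac1{\bar R}\int j\big(\lambda(\varphi-1)\big)\psi_0\,dF_t(u).
\end{equation}
The first term measures the temptation to deviate, and the other two measure how visible the deviation is. The \emph{agency cost} of $u$ and the \emph{second-best surplus rate} are
\begin{equation}\label{eq:Lambda}
\rho_t^*(u):=\sup_{\pi\in\cN_t(u),\ \lambda>0}D_t(u,\pi,\lambda)\in[0,\infty],\qquad
\Lambda(t):=\sup_{u\in U}\big\{\Phi_t(u)-\rho^*_t(u)\big\}.
\end{equation}

\subsection{Variation contracts}

For a smooth $w:\R^n\to\R$ with $w(0)=0$, the $w$-variation of $Y$ is
$$
\mathsf V^w_t:=\nabla w(0)\cdot Y_t+\tfrac12{\rm Tr}\big[D^2w(0)\langle Y^c\rangle_t\big]+\sum_{s\le t}\big(w(\Delta Y_s)-\nabla w(0)\cdot\Delta Y_s\big).
$$
The sum converges absolutely, almost surely. By the pathwise construction of quadratic variation (Karandikar, 1995), one Borel function of the path serves as $\mathsf V^w_t$ under all strategies.

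\begin{Definition}
A \emph{variation contract} has the form
$$
\xi=\xi_0+\sum_{i=1}^N\big(\mathsf V^{w_i}_{t_i}-\mathsf V^{w_i}_{t_{i-1}}\big),\qquad 0=t_0<\dots<t_N=T,
$$
where $\xi_0\in\R$ and each $w_i$ is a deterministic smooth function with $w_i(0)=0$ and $w_i(x)=ax_1$ outside a compact set.
\end{Definition}

The gradient and the Hessian of $w_i$ at $0$ are unrestricted. Without jumps, we therefore recover the contracts of CPT with deterministic, piecewise constant sensitivities $(Z,\Gamma)$.

It is convenient to use $\psi=e^{-R_Aw}$, which ranges over the convex set
$$
\cT:=\big\{\psi:\ \psi>0,\ \psi(0)=1,\ \psi-\psi_0\in C_c^\infty(\R^n)\big\}.
$$
The function $\chi:=e^{-R_P(x_1-w)}=\psi_0^{1+r}\psi^{-r}$ also belongs to $\cT$. Define the agent's loss rate, its minimizers, and the surplus rate by
$$
A_t(u,\psi):=k_t(u)+\frac{L_{t,u}\psi}{R_A},\qquad
\cM_t(\psi):=\operatorname*{argmin}_{u\in U}A_t(u,\psi),
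$$
$$
S_t(u,\psi):=-A_t(u,\psi)-\frac{L_{t,u}\chi}{R_P}.
$$
Both $A$ and $S$ are continuous in $(t,u)$. For a variation contract, we write $\psi^t:=e^{-R_Aw_i}$ when $t\in(t_{i-1},t_i]$.

\begin{Proposition}\label{prop:agent}
The best responses to a variation contract are exactly the strategies with $u_t\in\cM_t(\psi^t)$, $dt\otimes\PP$-a.e., and one of them has deterministic actions. Participation binds when $\xi_0=y+\int_0^T\min_UA_t(\cdot,\psi^t)dt$. In that case, every best response gives the principal a certainty equivalent between
$$
\int_0^T\min_{\cM_t(\psi^t)}S_t(\cdot,\psi^t)\,dt-y\qquad\text{and}\qquad\int_0^T\max_{\cM_t(\psi^t)}S_t(\cdot,\psi^t)\,dt-y .
$$
\end{Proposition}

\noindent{\bf Proof.} For $\psi\in\cT$ and any strategy, It\^o's formula gives
\begin{equation}\label{eq:exp}
\exp\Big(\mathsf V^{\log\psi}_t-\int_0^tL_{s,u_s}\psi\,ds\Big)=\cE\big(\nabla\psi(0)\cdot Y^c+(\psi-1)*(\mu-\nu)\big)_t .
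\end{equation}
We apply this on each interval of the partition. By Lemma \ref{lem:mart} in the Appendix, the resulting stochastic exponential defines a probability $\mathbb Q\sim\PP$, and
$$
\E\big[e^{-R_A(\xi-K_T)}\big]=e^{-R_A\xi_0}\,\E^{\mathbb Q}\Big[\exp\Big(R_A\int_0^TA_t(u_t,\psi^t)dt\Big)\Big].
$$
A Borel selection $t\mapsto u_t\in\cM_t(\psi^t)$ exists, and is realized by a process with independent increments. This proves the claims about the agent. Next, $\mathsf V^w$ is linear in $w$ and $\mathsf V^{x_1}=X$. Applying \eqref{eq:exp} to $\chi$, we find that at a best response with binding participation
$$
\E\big[e^{-R_P(X_T-\xi)}\big]=e^{R_Py}\,\E^{\mathbb Q'}\Big[\exp\Big(-R_P\int_0^TS_t(u_t,\psi^t)dt\Big)\Big]
$$
for another probability $\mathbb Q'\sim\PP$. The bounds follow. \ep

\subsection{The principal's problem}

\begin{Theorem}\label{th:var}
Under Assumption \ref{ass:main}, for every $t$,
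\begin{equation}\label{eq:static}
\Lambda(t)=\sup_{\psi\in\cT}\ \min_{u\in\cM_t(\psi)}S_t(u,\psi)=\sup_{\psi\in\cT}\ \max_{u\in\cM_t(\psi)}S_t(u,\psi).
\end{equation}
The function $\Lambda$ is bounded and lower semicontinuous, and it does not change if $U$ is replaced by $\cP(U)$. The principal's value over variation contracts is
$$
\int_0^T\Lambda(t)dt-y .
$$
For every $\delta>0$, there is a variation contract that meets the participation constraint and for which every best response gives the principal at least this value minus $\delta$. If the data do not depend on time, it can be taken of the form $\xi_0+\mathsf V^w_T$.
\end{Theorem}

\begin{Remark}\label{rem:CPT}
Without jumps, the last expression in \eqref{eq:static} is the static problem of CPT, in which the agent breaks ties in favor of the principal. By \eqref{eq:static}, this convention does not affect the value. With jumps, the integrand in \eqref{eq:D} comes from a pointwise minimization whose solution, where $\lambda(\varphi-1)<1$, is
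$$
w(x)=ax_1+\frac1{R_A+R_P}\log\big(1+\lambda(1-\varphi(x))\big).
$$
This is the likelihood ratio rule of Holmstr\"om $(1979)$, applied to each jump.
\end{Remark}

\section{Second Best with Arbitrary Contracts}

\subsection{How general are variation contracts?}

Even for diffusions, contracts linear in the quadratic variation can be strictly suboptimal (Chiusolo and Hubert, 2024). Such contracts must also deter mixtures that match the prescribed variance only on average, whether or not the agent is able to mix. The next condition says that mixtures add no constraint of this kind.

\begin{Assumption}\label{ass:mix}
For all $t$, $u\in U$ and $\pi\in\cN_t(u)$, there is a finitely supported $\pi'\in\cP(U)$ whose atoms all belong to $\cN_t(u)$, which has the same triplet as $\pi$ at time $t$, and which satisfies $k_t(\pi')\le k_t(\pi)$.
\end{Assumption}

\begin{Proposition}\label{prop:mix}
Assumption \ref{ass:mix} holds in each of the following cases.

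\noindent{\rm (i)} The agent can mix. More generally, every mixture has the triplet of a single action that costs no more.

\noindent{\rm (ii)} There are no jumps, and $c_t$ is invertible and independent of the action.

\noindent{\rm (iii)} The model is the portfolio example of CPT with bounded leverage: $dX_t=v_t\cdot(m\,dt+dB_t)$, $U=\{v\in\R^d:|v|\le\ell\}$, $k(v)=\frac12\sum_i\beta_i(v_i-\bar v_i)^2$ and $Y=(X,B^1,\dots,B^{d_0})$, where $\min_i\beta_i$ is attained at an index $i_0>d_0\ge0$.
\end{Proposition}

\noindent{\bf Proof.} In case (i), take for $\pi'$ a Dirac mass. In case (ii), every action is a hidden deviation, and we apply Carath\'eodory's theorem to $(b_t,k_t)$.

In case (iii), let $\pi\in\cN_t(u)$ have mean $v^\circ$. Then $\int|v|^2d\pi=|u|^2$, and $v_i^\circ=u_i$ for $i\le d_0$. If $\pi$ is a Dirac mass, take $\pi'=\pi$. Otherwise $|v^\circ|<|u|$. Hence $\sum_{i>d_0}u_i^2>0$, so $c(u)$ is invertible. The line through $v^\circ$ in direction $i_0$ meets the sphere $\{|v|=|u|\}$ at two points, and both are hidden deviations. Let $\pi'$ be their mixture with mean $v^\circ$. It has the triplet of $\pi$, and
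$k(\pi')=k(v^\circ)+\frac12\beta_{i_0}(|u|^2-|v^\circ|^2)\le k(\pi)$. \ep

The following is our main result.

\begin{Theorem}\label{th:all}
Under Assumption \ref{ass:main},
$$
\int_0^T\Lambda(t)dt-y\ \le\ V\ \le\ \int_0^T\max_U\Phi_t\,dt-y .
$$
If Assumption \ref{ass:mix} also holds, and in particular if the agent can mix, then
$$
V=\int_0^T\sup_{u\in U}\ \inf_{\pi\in\cN_t(u),\ \lambda>0}\big\{\Phi_t(u)-D_t(u,\pi,\lambda)\big\}\,dt-y .
$$
Variation contracts then have the same value as all Borel contracts.
\end{Theorem}

\subsection{Approaching the first best}

The upper bound in Theorem \ref{th:all} is the first-best value. The next result shows that small jumps can bring the principal arbitrarily close to it, whether or not the agent can mix.

\begin{Proposition}\label{prop:fb}
Let $Y=X$ be the gain of a portfolio $v$ in a compact set $U\subset[0,\infty)^d$, and let Assumption \ref{ass:main} hold. Suppose that the returns are $m_it+B_t^i+L_t^i$, with all noises independent, and that the pure-jump processes $L^i$ have L\'evy densities satisfying
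$$
\big|x^{1+\alpha_i}f_i(x)-\kappa_i\big|\le C(1\wedge x)\quad\text{for }x>0,
$$
where $\kappa_i>0$ and $2>\alpha_1>\dots>\alpha_d\ge\alpha_1/2>0$. Then $\cN_t(v)=\{v\}$ for all $t$ and $v$. Hence, for every continuous cost, variation contracts approach the first-best value.
\end{Proposition}

\section{Conclusions}

With CARA preferences and L\'evy noise, the contract of CPT becomes the variation of the observed process with respect to a smooth function. Under our compactness and convexity conditions, no other contract has a higher value, and that value is given by \eqref{eq:Lambda}.

We have not claimed that the supremum is attained. Unbounded action sets, and the upper bound in the strong formulation, are not treated. When Assumption \ref{ass:mix} fails, our formula gives the exact value of variation contracts, but only a lower bound for $V$.

\section{Appendix}

The first lemma is a special case of a criterion of L\'epingle and M\'emin (1978). We include a short proof.

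\begin{Lemma}\label{lem:mart}
Fix a strategy, a predictable process $\zeta$ and a predictable function $\psi_t(x)\ge0$. Suppose that $\zeta_t\cdot c_t(u_t)\zeta_t+\int(\sqrt{\psi_t}-1)^2dF_t(u_t)\le C$ for a constant $C$. Let $N:=\int\zeta\cdot dY^c+(\psi-1)*(\mu-\nu)$. Then $\cE(N)$ is a martingale.
\end{Lemma}

\noindent{\bf Proof.} For $l\ge4$, define $N^l$ with $\psi\wedge l$ in place of $\psi$. Then $d\langle N^l\rangle/dt$ is bounded, so $\cE(N^l)$ is a square integrable martingale by Gronwall's lemma. The process $g^l_t:=\int(\psi_t-l)^+dF_t(u_t)$ is at most $4C$ and decreases to $0$ as $l\to\infty$. The product formula for stochastic exponentials gives $\cE(N)_t\ge\cE(N^l)_t\exp(-\int_0^tg^l_sds)$. Integrating by parts,
$$
\E[\cE(N)_T]\ge1-\E\int_0^T\cE(N^l)_t\,e^{-\int_0^tg^l_sds}g^l_t\,dt\ge1-\E\int_0^T\cE(N)_t\,g^l_t\,dt .
$$
Since $\cE(N)$ is a nonnegative supermartingale, the right side tends to $1$ by dominated convergence. \ep

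In the next two lemmas, $t$ and $u$ are fixed. We drop $t$, and write $c=c(u)$, $F=F(u)$ and $\zeta_0:=\nabla\psi_0(0)$. The function $G(q):=q^{-r}-1+r(q-1)$ is convex and nonnegative on $(0,\infty)$, with $G(1)=G'(1)=0$ and $G''(1)=r(1+r)$. Moreover,
\begin{equation}\label{eq:conj}
\inf_{q>0}\big\{G(q)-rs(q-1)\big\}=-(1+r)j(s),
\end{equation}
and for $s<1$ the minimizer is $q=(1-s)^{-1/(1+r)}$.

For $\zeta\in\R^n$ and a Borel function $\psi>0$ with $\int(\sqrt\psi-1)^2dF<\infty$, define
\begin{align}
\rho(u,\zeta,\psi)&:=\frac1{R_P}\Big[\frac{r(1+r)}2(\zeta-\zeta_0)\cdot c(\zeta-\zeta_0)+\int\psi_0\,G(\psi/\psi_0)\,dF\Big],\label{eq:rho}\\
\Xi(u,\pi,\zeta,\psi)&:=k(\pi)-k(u)+\frac1{R_A}\Big[\zeta\cdot c\theta+\int(\psi-1)(\varphi-1)\,dF\Big],\qquad\pi\in\cN(u).\label{eq:Xi}
\end{align}
The last integral converges absolutely, because $|\psi-1|\le(\sqrt\psi-1)^2+2|\sqrt\psi-1|$ and $\varphi-1\in L^2\cap L^\infty$. For $\psi\in\cT$ we always take $\zeta=\nabla\psi(0)$, and omit it from the notation. Since $\psi_0G(\psi/\psi_0)=\chi-(1+r)\psi_0+r\psi$, we have for $\psi\in\cT$
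\begin{equation}\label{eq:ident}
\begin{gathered}
\rho(u,\psi)=\frac1{R_P}L_u\big[\psi_0G(\psi/\psi_0)\big],\qquad S(u,\psi)=\Phi(u)-\rho(u,\psi),\\
\Xi(u,\pi,\psi)=A(\pi,\psi)-A(u,\psi).
\end{gathered}
\end{equation}

\begin{Lemma}\label{lem:weak}
If $\Xi(u,\pi,\zeta,\psi)\ge0$ for all $\pi\in\cN(u)$, then $\rho(u,\zeta,\psi)\ge\rho^*(u)$.
\end{Lemma}

\noindent{\bf Proof.} Put $q=\psi/\psi_0$ and $z=\zeta-\zeta_0$. We have $\Xi(u,\pi,\psi_0)=\Psi(\pi)-\Psi(u)$ by \eqref{eq:ident}. Hence, for $\lambda>0$,
\begin{align*}
\rho\ \ge\ \rho-\lambda\Xi={}&\lambda\big(\Psi(u)-\Psi(\pi)\big)+\frac1{R_A}\Big[\frac{1+r}2z\cdot cz-\lambda z\cdot c\theta\Big]\\
&+\frac1{R_P}\int\big[G(q)-r\lambda(\varphi-1)(q-1)\big]\psi_0\,dF .
\end{align*}
Minimize over $z$, and use \eqref{eq:conj} under the integral. Since $(1+r)/R_P=1/\bar R$, this gives $\rho\ge D(u,\pi,\lambda)$. \ep

The converse inequality holds even when $\psi$ is restricted to be smooth. It is here that all deviations other than the hidden ones disappear. From now on, $\vartheta:\R^n\to[0,1]$ is a smooth function, supported in the unit ball and equal to $1$ near $0$.

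\begin{Lemma}\label{lem:strong}
Let $\pi\in\cP(U)$ and $\lambda>0$, and suppose that
$$
I:=\inf_{\psi\in\cT}\big\{\rho(u,\psi)-\lambda\big(A(\pi,\psi)-A(u,\psi)\big)\big\}>-\infty .
$$
Then $\pi\in\cN(u)$ and $I\le D(u,\pi,\lambda)$.
\end{Lemma}

\noindent{\bf Proof.} The expression in braces equals $\lambda(\Psi(u)-\Psi(\pi))+J(\psi)/R_P$, where
$$
J(\psi):=L_u\big[\psi_0G(\psi/\psi_0)\big]-r\lambda(L_\pi-L_u)(\psi-\psi_0).
$$

\noindent{\bf Step 1: Jumps.} Let $\psi=q\psi_0$, with $q>0$ and $q-1\in C_c^\infty(\R^n\setminus\{0\})$. With $F':=F(\pi)$,
$$
J(q\psi_0)=J_1(q):=\int G(q)\psi_0\,dF-r\lambda\int(q-1)\psi_0\,d(F'-F).
$$
The infimum of $J_1$ does not change if we allow Borel functions $q$ that are bounded, bounded away from zero, and equal to $1$ outside a compact subset of $\R^n\setminus\{0\}$. Indeed, such a function is the $(F+F')$-a.e.\ limit of smooth ones with the same bounds, all equal to $1$ outside a slightly larger compact set.

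Take $q=1+l{\bf 1}_B$, with $B$ Borel and relatively compact in $\R^n\setminus\{0\}$, and let $l\to\infty$. Since $G(1+l)/l\to r$ and $J_1$ is bounded below, $\int_B\psi_0dF\ge\lambda\int_B\psi_0d(F'-F)$. Thus $F'=\varphi F$ with $0\le\varphi\le1+1/\lambda$, and $s:=\lambda(\varphi-1)$ takes values in $[-\lambda,1]$.

Next take $q_l=(1-s)^{-1/(1+r)}\wedge l$ on $\{1/l\le|x|\le l\}$, and $q_l=1$ elsewhere. By convexity and \eqref{eq:conj}, $G(q_l)-rs(q_l-1)$ is nonpositive and decreases to $-(1+r)j(s)$. Therefore
\begin{equation}\label{eq:J1}
\inf J_1=-(1+r)\int j(s)\psi_0\,dF ,
\end{equation}
and this integral is finite. On $[-\lambda,1]$, $j(s)$ is at least a positive multiple of $s^2$. Also, $F$ is finite outside the unit ball. Hence $\varphi-1\in L^2(F)$, and the vector
$p:=b(\pi)-b(u)-\int h(\varphi-1)dF$ is well defined.

\medskip
\noindent{\bf Step 2: Drift and volatility.} Fix a smooth $q$ as in Step 1, a vector $z$ and a symmetric matrix $\gamma$. Let $W_\eta(x):=(z\cdot x+\frac12x\cdot\gamma x)\vartheta(x/\eta)$. For small $\eta>0$, the function $q\psi_0+W_\eta$ belongs to $\cT$, and $W_\eta$ and $q-1$ have disjoint supports. Since $W_\eta\to0$ uniformly and in $L^2(F)$,
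$$
\lim_{\eta\downarrow0}J(q\psi_0+W_\eta)=J_1(q)+\frac{r(1+r)}2z\cdot cz-r\lambda\Big(z\cdot p+\frac12{\rm Tr}\big[\gamma(c(\pi)-c)\big]\Big).
$$
The right side is bounded below in $(z,\gamma)$. So $c(\pi)=c$, and $p$ is orthogonal to the kernel of $c$, that is, $p=c\theta$ for some $\theta$. Thus $\pi\in\cN(u)$. Taking $z=\lambda\theta/(1+r)$ and using \eqref{eq:J1}, we obtain $I\le D(u,\pi,\lambda)$. \ep

The last lemma is the uniform estimate that lets us pass from approximate to exact incentives.

\begin{Lemma}\label{lem:elem}
For every $E>0$ there are $s_0,C>0$ such that, for all $q>0$, $|e|\le E$ and $0<s\le s_0$, the number $q_s:=q+s(q^{-r}-1+e)$ is positive and satisfies
$$
G(q_s)\le G(q)+Cs\big(G(q)+e^2\big).
$$
\end{Lemma}

\noindent{\bf Proof.} Let $\underline q:=(1+E)^{-1/r}<1$ and $g:=q^{-r}-1+e$. If $q\le\underline q$, then $0\le g\le2q^{-r}$. Since $G'\le r$, we get $G(q_s)\le G(q)+2rsq^{-r}$, and $q^{-r}/G(q)$ is bounded on $(0,\underline q]$.

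If $q\ge\underline q$, then $g$ is bounded, so $q_s\ge\underline q/2$ for small $s$. Since $G''$ is bounded on $[\underline q/2,\infty)$, we have $G(q_s)\le G(q)+s|G'(q)g|+C's^2g^2$. On $[\underline q,\infty)$, the functions $G'(q)^2$ and $(q^{-r}-1)^2$ are bounded and vanish to second order at $1$. Both are therefore at most a constant multiple of $G(q)$, and the claim follows. \ep

\noindent{\bf Proof of Theorem \ref{th:var}.} In Steps 1--3, $t$ is fixed and omitted.

\medskip
\noindent{\bf Step 1: Upper bound.} If $u\in\cM(\psi)$, then $A(\pi,\psi)\ge A(u,\psi)$ for all $\pi\in\cP(U)$. By \eqref{eq:ident} and Lemma \ref{lem:weak}, $S(u,\psi)\le\Phi(u)-\rho^*(u)\le\Lambda$.

\medskip
\noindent{\bf Step 2: Approximate incentives.} Fix $u^*\in U$ with $\rho^*(u^*)<\infty$, and $\delta>0$. Let $\bar\rho:=\rho^*(u^*)+\delta$. The set $\mathcal C:=\{\psi\in\cT:\rho(u^*,\psi)\le\bar\rho\}$ is convex by \eqref{eq:rho}. Put $\Delta(\pi,\psi):=A(\pi,\psi)-A(u^*,\psi)$. We claim that
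\begin{equation}\label{eq:approx}
\sup_{\psi\in\mathcal C}\ \min_{\pi\in\cP(U)}\Delta(\pi,\psi)\ge0 .
\end{equation}
The function $\Delta$ is affine in each variable and continuous on the compact convex set $\cP(U)$. By the minimax theorem (Fan, 1953), the supremum and the minimum can be exchanged. So if \eqref{eq:approx} fails, there are a single $\pi$ and $\eta>0$ with $\Delta(\pi,\cdot)\le-\eta$ on $\mathcal C$.

Slater's condition holds, since $\rho(u^*,\psi_0)=0<\bar\rho$. Hence there is a multiplier $\ell\ge0$ with
$$
\Delta(\pi,\psi)-\ell\big(\rho(u^*,\psi)-\bar\rho\big)\le-\eta\qquad\text{for all }\psi\in\cT .
$$
As $\rho\ge0$, the left side stays nonpositive when $\ell$ is replaced by $1/\lambda:=\ell+\eta/\bar\rho>0$. Thus $\rho(u^*,\psi)-\lambda\Delta(\pi,\psi)\ge\bar\rho$ on $\cT$. Lemma \ref{lem:strong} gives $\pi\in\cN(u^*)$ and $D(u^*,\pi,\lambda)\ge\bar\rho>\rho^*(u^*)$, a contradiction.

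\medskip
\noindent{\bf Step 3: Exact incentives.} By Assumption \ref{ass:main}, for $K$ large the function $H:=(\psi_0-1)\vartheta(\cdot/K)$ satisfies $|L_u(H-\psi_0)|\le R_P\delta$ for all $u$. Fix such a $K$, and let $e:=H/\psi_0\in C_c^\infty$, so that $e(0)=0$. Let $s>0$ be small. By \eqref{eq:approx}, there is $\psi\in\mathcal C$, depending on $s$, such that
\begin{equation}\label{eq:s2}
A(u,\psi)\ge A(u^*,\psi)-s^2\qquad\text{for all }u\in U .
\end{equation}
With $\chi=\psi_0^{1+r}\psi^{-r}$, define
$$
\tilde\psi:=\psi+s(\chi-\psi_0+H).
$$
If $q=\psi/\psi_0$, then $\tilde\psi/\psi_0=q+s(q^{-r}-1+e)$. By Lemma \ref{lem:elem}, $\tilde\psi\in\cT$ and
$$
\psi_0G(\tilde\psi/\psi_0)\le(1+Cs)\,\psi_0G(\psi/\psi_0)+Cs\,\psi_0e^2 .
$$
Both sides are smooth and vanish at $0$. Now $L_uf\ge0$ for every smooth $f\ge0$ with $f(0)=0$. Applying $L_u$, we get
\begin{equation}\label{eq:stab}
\rho(u,\tilde\psi)\le\rho(u,\psi)+C_1s\big(\rho(u,\psi)+1\big)\qquad\text{for all }u\in U,
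\end{equation}
where $C_1$ does not depend on $s$, $\psi$ or $u$.

By the definitions of $A$ and $S$,
$$
A(u,\tilde\psi)=(1-rs)A(u,\psi)-rs\Big(S(u,\psi)-\frac{L_u(H-\psi_0)}{R_P}\Big).
$$
Let $u$ be any element of $\cM(\tilde\psi)$. We combine $A(u,\tilde\psi)\le A(u^*,\tilde\psi)$ with \eqref{eq:s2}, and obtain
$$
S(u,\psi)\ \ge\ S(u^*,\psi)-2\delta-s/r\ \ge\ \Phi(u^*)-\rho^*(u^*)-3\delta-s/r .
$$
In particular, $\rho(u,\psi)=\Phi(u)-S(u,\psi)$ is bounded independently of $s$ and of the choice of $u$. By \eqref{eq:stab}, for $s$ small enough,
$$
\min_{u\in\cM(\tilde\psi)}S(u,\tilde\psi)\ge\Phi(u^*)-\rho^*(u^*)-4\delta .
$$
Since $u^*$ and $\delta$ are arbitrary, this and Step 1 prove \eqref{eq:static}.

\medskip
\noindent{\bf Step 4: Conclusion.} Taking $\psi=\psi_0$ in \eqref{eq:static} gives $\Lambda\ge\min\Phi$, and clearly $\Lambda\le\max\Phi$. The minimizers of $A_t(\cdot,\psi)$ in $\cP(U)$ are the measures carried by $\cM_t(\psi)$, and $S_t(\cdot,\psi)$ is affine. So \eqref{eq:static} has the same value for $U$ and for $\cP(U)$.

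The graph of $t\mapsto\cM_t(\psi)$ is compact. Hence $\Pi(t,\psi):=\min_{\cM_t(\psi)}S_t(\cdot,\psi)$ is lower semicontinuous in $t$, and so is $\Lambda=\sup_\psi\Pi(\cdot,\psi)$. Let $I_N(t)$ be the interval of the $N$-th dyadic partition of $(0,T]$ that contains $t$. By lower semicontinuity, the step functions
$$
t\mapsto\sup_{\psi\in\cT}\ \inf_{t'\in I_N(t)}\Pi(t',\psi)
$$
increase to $\Lambda$. They are bounded below by $\min\Phi$, so their integrals converge to $\int_0^T\Lambda$. Take $N$ large and a nearly optimal $\psi$ on each interval; one interval suffices if the data do not depend on time. The lower bound in Proposition \ref{prop:agent} provides the required contract. The upper bound there, with \eqref{eq:static}, shows that no feasible variation contract exceeds $\int_0^T\Lambda-y$. \ep

\noindent{\bf Proof of Theorem \ref{th:all}.} The lower bound follows from Theorem \ref{th:var}. For the upper bounds, fix a feasible pair with $\E[e^{-R_P(X_T-\xi)}]<\infty$. Write $c_t$ and $F_t$ for $c_t(u_t)$ and $F_t(u_t)$.

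\medskip
\noindent{\bf Step 1: Sensitivities of the contract.} The martingale $M_t:=\E[e^{-R_A(\xi-K_T)}\mid\mathcal F_t]$ is strictly positive, and $\E[M_0]\le e^{-R_Ay}$. Write $M=M_0\cE(N)$, where $N$ is a local martingale with $\Delta N>-1$.

We project $N$ on $Y^c$ and $\mu$ (JS, III.4.20 and III.4.24). This gives a predictable process $\hat\zeta$ such that $N^c-\int\hat\zeta\cdot dY^c$ is orthogonal to $Y^c$. It also gives a predictable function $\hat\psi_t(x)>0$, which is the conditional expectation of $1+\Delta N_t$ given the predictable $\sigma$-field and the jump size, under the measure $\PP(d\omega)\mu(\omega;dt,dx)$. The function $\hat\psi-1$ is integrable with respect to $\mu-\nu$. By JS, II.1.33(d), $\int_0^T\!\int(\hat\psi_t^{1/2}-1)^2dF_t\,dt<\infty$ a.s. The part of $N$ orthogonal to $Y^c$ and $\mu$ need not vanish.

\medskip
\noindent{\bf Step 2: Local incentive constraints.} We claim that, $dt\otimes\PP$-a.e.,
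\begin{equation}\label{eq:IC}
\Xi_t(u_t,u',\hat\zeta_t,\hat\psi_t)\ge0\qquad\text{for all }u'\in U\cap\cN_t(u_t).
\end{equation}
Radon--Nikodym derivatives of Borel kernels have jointly Borel versions. So the relation $u'\in\cN_t(u)$ is Borel, and $\theta$ and $\varphi$ can be chosen Borel in all their variables.

Suppose that \eqref{eq:IC} fails. By the measurable projection and selection theorems, there are a predictable set $B$ with $(dt\otimes\PP)(B)>0$ and a predictable process $u'$ that violates \eqref{eq:IC} on $B$. Denote by $\theta_t,\varphi_t,\Xi_t$ the corresponding quantities. After shrinking $B$, we may assume that $|\theta_t|$, $\sup_x\varphi_t(x)$, $\int(\varphi_t-1)^2dF_t$ and $|\Xi_t|$ are bounded on $B$. Outside $B$, put $u'=u$, $\theta=0$ and $\varphi=1$, so that $\Xi=0$ there.

Let $N':=\int\theta\cdot dY^c+(\varphi-1)*(\mu-\nu)$. By Lemma \ref{lem:mart}, $Z:=\cE(N')$ is a martingale. By Girsanov's theorem (JS, III.3.24), $(Y,u')$ is a strategy under $Z_T\cdot\PP$. Let $K'$ be its cumulative cost. Its expected utility is $-\E[Q_T]$, where $Q:=ZMe^{R_A(K'-K)}$.

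Since $N'$ has bounded jumps, $[N,N']$ has locally integrable variation (JS, III.3.14). By Step 1, its compensator has density $\hat\zeta_t\cdot c_t\theta_t+\int(\hat\psi_t-1)(\varphi_t-1)dF_t$. Hence $Q-R_A\int Q_{t-}\Xi_t\,dt$ is a nonnegative local martingale starting at $M_0$, and
$$
\E[Q_T]+R_A\,\E\int_0^TQ_{t-}|\Xi_t|\,dt\le\E[M_0].
$$
As the original strategy is a best response, $\E[Q_T]\ge\E[M_0]$. It follows that $Z_-{\bf 1}_B=0$ a.e. But $d\langle N'\rangle_t\le C{\bf 1}_B\,dt$, so $Z=1+\int Z_-dN'\equiv1$. Then $B$ is a null set, a contradiction. This proves \eqref{eq:IC}.

The quantity \eqref{eq:Xi} is affine in the triplet and the cost of the deviation, and increasing in the cost. Under Assumption \ref{ass:mix}, \eqref{eq:IC} therefore extends to all $\pi\in\cN_t(u_t)$. Let $\hat\rho_t:=\rho_t(u_t,\hat\zeta_t,\hat\psi_t)\ge0$. Lemma \ref{lem:weak} yields
\begin{equation}\label{eq:flow}
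\Phi_t(u_t)-\hat\rho_t\le\bar\Lambda(t),\qquad dt\otimes\PP\text{-a.e.},
\end{equation}
with $\bar\Lambda=\Lambda$. Without Assumption \ref{ass:mix}, \eqref{eq:flow} holds trivially with $\bar\Lambda(t)=\max_U\Phi_t$.

\medskip
\noindent{\bf Step 3: The principal's payoff.} Let $N^0:=\zeta_0\cdot Y^c+(\psi_0-1)*(\mu-\nu)$. By Lemma \ref{lem:mart}, $M^0:=\cE(N^0)$ is a martingale. Put $J:=(M^0)^{1+r}M^{-r}$. Using \eqref{eq:exp} with $\psi=\psi_0$, and $(1+r)\bar R=R_P$, we find
\begin{equation}\label{eq:JT}
e^{-R_P(X_T-\xi)}=J_T\exp\Big(-R_P\int_0^T\Phi_t(u_t)dt\Big).
\end{equation}
Since $\Phi$ is bounded, $J_T$ is integrable. The map $(p,q)\mapsto p^{1+r}q^{-r}$ is convex on $(0,\infty)^2$, so $J$ is a nonnegative submartingale of class (D). Let $\Theta$ be the increasing process in its Doob--Meyer decomposition. By It\^o's formula, $\Theta$ is the compensator of
$$
\frac{r(1+r)}2\int_0^\cdot J_{t-}\,d\big\langle(N-N^0)^c\big\rangle_t+\sum_{t\le\cdot}J_{t-}(1+\Delta N^0_t)\,G\Big(\frac{1+\Delta N_t}{1+\Delta N_t^0}\Big).
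$$
By orthogonality, $d\langle(N-N^0)^c\rangle_t\ge(\hat\zeta_t-\zeta_0)\cdot c_t(\hat\zeta_t-\zeta_0)\,dt$. The terms of the sum are nonnegative, and we keep only those with $\Delta Y_t\ne0$. For these, $1+\Delta N_t^0=\psi_0(\Delta Y_t)$, and we apply Jensen's inequality to the conditional expectation that defines $\hat\psi$. In view of \eqref{eq:rho}, this gives $d\Theta_t\ge R_PJ_{t-}\hat\rho_t\,dt$.

The process $g_t:=R_P(\Phi_t(u_t)-\bar\Lambda(t))$ is bounded, and $g_t\le R_P\hat\rho_t$ by \eqref{eq:flow}. Integrating by parts and using Jensen's inequality once more,
\begin{align*}
\E\Big[J_Te^{-\int_0^Tg_tdt}\Big]&=\E[J_0]+\E\int_0^Te^{-\int_0^tg_sds}\big(d\Theta_t-g_tJ_{t-}dt\big)\\
&\ge\E[M_0^{-r}]\ \ge\ \E[M_0]^{-r}\ \ge\ e^{R_Py}.
\end{align*}
By \eqref{eq:JT}, the principal's certainty equivalent is at most $\int_0^T\bar\Lambda(t)dt-y$. This proves both upper bounds. \ep

\noindent{\bf Proof of Proposition \ref{prop:fb}.} The L\'evy density of the output is $f(v,x)=\sum_{i:v_i>0}f_i(x/v_i)/v_i$. Let $\gamma_i:=\alpha_i^2/4$. Then $0<\alpha_i-\gamma_i\le1$, so $1\wedge(x/v_i)\le(x/v_i)^{\alpha_i-\gamma_i}$. Uniformly in $v\in U$ and $x\in(0,1]$, we deduce
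$$
f(v,x)=\sum_{i=1}^d\kappa_iv_i^{\alpha_i}x^{-1-\alpha_i}+O(x^{-1-\gamma_1}),\qquad\text{with }\gamma_1<\alpha_1/2\le\alpha_d .
$$
Let $\pi\in\cN_t(v)$. Since $f(v,x)\le Cx^{-1-\alpha_1}$ and $\varphi-1\in L^2(F(v))$,
$$
\int_0^1\big(f(\pi,x)-f(v,x)\big)^2x^{1+\alpha_1}dx<\infty .
$$
Suppose that $\int(v_i')^{\alpha_i}\pi(dv')\ne v_i^{\alpha_i}$ for some $i$, and take the first such $i$. Near $0$, the integrand is then at least a positive multiple of $x^{-1+\alpha_1-2\alpha_i}$. This is not integrable, because $2\alpha_i\ge\alpha_1$. Hence all these moments agree.

Since $\alpha_i<2$, Jensen's inequality gives $\int(v_i')^2\pi(dv')\ge v_i^2$, with equality only if $v_i'=v_i$, $\pi$-a.s. The condition $c(\pi)=c(v)=|v|^2$ forces equality for every $i$, so $\pi=\delta_v$. Thus $\rho^*\equiv0$ and $\Lambda(t)=\max_U\Phi_t$, and we conclude by Theorem \ref{th:var}. \ep

\noindent{\bf Proof of Proposition \ref{prop:ex}.} By Theorems \ref{th:var} and \ref{th:all}, the efficiency loss is $T(\Phi(v^{FB})-\Lambda)$, with $\Lambda$ given by \eqref{eq:Lambda} for $U=[0,2]^2$. Part (i) is a special case of Proposition \ref{prop:fb}.

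For (ii), let $v$ be close to $v^{FB}$ and let $\eta>0$ be small. Define $v_1^\pm$ and $\tilde v_2>0$ by
$$
v_1^\pm:=v_1(1\pm\eta)^{1/\alpha_1},\qquad \tilde v_2^{\,2}:=|v|^2-\tfrac12\big((v_1^+)^2+(v_1^-)^2\big).
$$
By convexity, $\tilde v_2\le v_2$. Let $\pi_v$ give mass $\frac12$ to each of the points $(v_1^\pm,\tilde v_2)$. Then $c(\pi_v)=c(v)$, and a Taylor expansion gives
$$
\Psi(\pi_v)-\Psi(v)=\frac{v_1^2\eta^2}{2\alpha_1^2}\Big(\Psi_1''(v_1)+(1-\alpha_1)\frac{\Psi_1'(v_1)}{v_1}-(2-\alpha_1)\frac{\Psi_2'(v_2)}{v_2}\Big)+o(\eta^2).
$$
By \eqref{eq:gap} and continuity, we can fix $\eta$, a number $\delta>0$ and a small compact neighborhood $O\subset(0,2)^2$ of $v^{FB}$ such that $\pi_v\in\cP(U)$ and $\Psi(v)-\Psi(\pi_v)\ge\delta$ for all $v\in O$.

Suppose that $\eps>0$. The L\'evy density under $v$ is
$$
f(v,x)=\eps v_1^{\alpha_1}|x|^{-1-\alpha_1}{\bf 1}_{\{|x|\le v_1\}}+\eps v_2^{\alpha_2}|x|^{-1-\alpha_2}e^{-x^2/v_2^2}.
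$$
Let $x_0:=\min_Ov_1^->0$. Passing from $v$ to $\pi_v$ lowers the second term, and changes the first only on $\{x_0\le|x|\le2\}$. On this set, both densities are bounded above and $f(v,\cdot)$ is bounded away from zero. So $\varphi=f(\pi_v,\cdot)/f(v,\cdot)$ is bounded, uniformly in $v\in O$. For $|x|<x_0$,
$$
(\varphi(x)-1)^2f(v,x)\le C|x|^{-1+\alpha_1-2\alpha_2},
$$
which is integrable because $\alpha_2<\alpha_1/2$. Hence $\int(\varphi-1)^2(1+\psi_0)\,dF(v)$ is bounded on $O$. If $\eps=0$, the same holds with $\varphi=1$.

Since $c(v)=|v|^2$ is bounded away from zero on $O$, we conclude that $\pi_v\in\cN(v)$, with $\theta$ bounded uniformly on $O$. Also, $j(s)\le Cs^2$ for $|s|\le\frac12$. For a small fixed $\lambda>0$ and all $v\in O$, we obtain
$$
\rho^*(v)\ge D(v,\pi_v,\lambda)\ge\lambda\delta-C\lambda^2>0 .
$$
Outside $O$, the supremum of $\Phi$ is strictly less than $\Phi(v^{FB})$. Therefore $\Lambda<\Phi(v^{FB})$. \ep

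\end{document}
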